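\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,booktabs,float}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\renewcommand{\baselinestretch}{1.3}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\title{Clone Resistance and the Degree of a Scoring Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With four or more alternatives, no nontrivial positional scoring rule satisfies \textit{$p$-Clone Resistance} (\textit{$p$-CR}) for any $p\in(0,1)$.
We ask what changes when scores may be polynomials of degree $d$ in the vote shares, with no bound on the number of alternatives.
A faithful rule of degree $d$ satisfies \textit{$p$-CR} for at most $d-1$ values of $p\in(0,1)$, and any $d-1$ rational values in $[1/2,1)$ can be prescribed.
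For $d=2$ and $p\in[1/2,1)$, exactly one faithful rule with scores computed from first-place and pairwise tallies satisfies \textit{$p$-CR}.
It is a Borda count weighted by first-place shares, in which each alternative beats itself with share $p$.
\end{abstract}

\section{Introduction}

A candidate who shares the lead can lose it when a near copy joins the ballot.
To study this, \citet{goto2026} lets a clone $x'$ enter next to $x$ in every ranking, with a share $p$ of each type of voter keeping $x$ on top of the pair.
\textit{$p$-Clone Resistance} (\textit{$p$-CR}) asks that the same original alternatives be chosen afterwards.
The Plurality rule passes this test at $p=1$.
For $0<p<1$, however, Goto shows that with four or more alternatives the only positional scoring rule that passes is the one that always chooses everything.
A positional rule reads one ballot at a time.
How many ballots must a scoring rule read together to resist clones, and how many values of $p$ can it then resist at once?

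Suppose that every panel of $d$ voters awards points to the alternatives, in any way that treats the alternatives equally, and that the highest total wins.
Scores are then polynomials of degree at most $d$ in the vote shares, and we speak of a scoring rule of degree $d$.
Positional rules are the case $d=1$.
Another example selects the alternatives most likely to win when a random panel of $d$ voters applies a given neutral voting rule.
Throughout, the number of alternatives is unbounded, and a rule is \textit{faithful} if it follows the first choice of a lone voter.

We show that each additional voter on the panel buys exactly one value of $p$.
A faithful rule of degree $d$ satisfies \textit{$p$-CR} for at most $d-1$ values in $(0,1)$, and an explicit rule does so for any $d-1$ rational values in $[1/2,1)$.
Among faithful rules that follow the majority on two alternatives, we determine every set of values that can occur.
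No faithful rule of any fixed degree satisfies the \textit{Independence of Clones} of \citet{tideman1987}.

In degree two, the condition singles out a rule.
Score each alternative by the share of voters who prefer it to the favorite of a random voter, counting its contest with itself as $p$.
For $p\in[1/2,1)$, this is the only faithful rule that satisfies \textit{$p$-CR} and has scores quadratic in the first-place and pairwise tallies.

Weighting the Borda count by first-place shares is not new.
\citet{nehring2018} proposes it, under the name Pluri-Borda, as a remedy for the sensitivity of the Borda rule to clones, and gives an axiomatic characterization.
Forest Simmons has suggested similar weights in informal discussions of election methods.
When the contest of an alternative with itself is counted as a tie, this weighting gives our rule for $p=1/2$.
What we add in degree two is the calibration to $p$ and the characterization by \textit{$p$-CR}.
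Our proofs build on Goto's device of cloning an alternative in a symmetric tie.
Earlier impossibility results on clones concern rank-based rules \citep{laslier1996} and rules that are consistent across electorates \citep{brandletal2016}, and a rule of degree two or more need not belong to either class.
Further related work treats runoff rules \citep{freemanetal2014}, manipulation by cloning \citep{elkindetal2011}, approximate clones \citep{delemazure2026}, and randomized mechanisms that sample a few voters \citep{fainetal2019}.

\section{Model}

Let $A$ be a finite nonempty subset of an infinite set of potential alternatives, and let $\cL(A)$ be the set of strict rankings of $A$.
All our rules depend only on vote shares.
We therefore define a profile to be a probability distribution $R$ on $\cL(A)$ with rational values, and call the rankings in its support its ballots.
A rule $F$ selects a nonempty set $F(R)\subseteq A$ for every $A$ and every profile $R$ on $A$.
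For a bijection $\sigma:A\to A'$, we write $\sigma\rho$ and $\sigma R$ for the relabelled ranking and profile.

Let $t_a$ and $\ell_a$ be the shares of voters who rank $a$ first and last.
For $a\ne b$, let $\pi_{ab}$ be the share who rank $a$ above $b$.
The margins are $M_{ab}=2\pi_{ab}-1$, with $M_{aa}=0$.

Fix $x\in A$, $x'\notin A$, and $q\in\mQ\cap[0,1]$.
The \textit{$q$-clone extension} $R^{x,q}$ is the profile on $A\cup\{x'\}$ that splits each ranking $\rho$ in two.
Weight $qR(\rho)$ goes to $\rho$ with $x'$ inserted immediately below $x$, and weight $(1-q)R(\rho)$ goes to $\rho$ with $x'$ inserted immediately above $x$.
This is the extension of \citet{goto2026}, written in shares.

\subsection{Axioms and scoring rules}

The first two axioms are Goto's.
Their parameter $p$ is always a rational number in $[0,1]$.

\begin{itemize}
\item[] \textbf{\textit{$p$-Clone Resistance} (\textit{$p$-CR}).}
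$F(R^{x,p})\cap A=F(R)$ for every profile $R$ on $A$ and every $x\in A$.
\item[] \textbf{\textit{$p$-Clone Invariance} (\textit{$p$-CI}).}
$F(R^{x,p})=F(R)$ for every profile $R$ on $A$ and every $x\in A$.
\item[] \textbf{\textit{Faithfulness}.}
If $R$ has a single ballot, its top alternative is the only one chosen.
\item[] \textbf{\textit{Binary Majority}.}
If $A=\{a,b\}$ and $\pi_{ab}>1/2$, then $F(R)=\{a\}$.
\end{itemize}

Let $\cP(F)$ be the set of all $p$ for which $F$ satisfies \textit{$p$-CR}.
Of Tideman's \textit{Independence of Clones} we need only one consequence: if distinct $x$ and $y$ belong to $F(R)$, then for every $q$ the set $F(R^{x,q})$ contains $y$ and at least one of $x$ and $x'$.

A \textit{score of degree $d$} assigns to every $A$ and $a\in A$ a real polynomial $S_a(R)$ of degree at most $d$ in the shares $R(\rho)$, such that
\begin{equation}\label{eq:neutral}
S_{\sigma a}(\sigma R)=S_a(R)\qquad\text{for every bijection }\sigma:A\to A'.
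\end{equation}
No relation between different numbers of alternatives is assumed.
Since the shares sum to one, we can write
\[
S_a(R)=\sum_{\rho_1,\ldots,\rho_d\in\cL(A)}\kappa_a(\rho_1,\ldots,\rho_d)\,R(\rho_1)\cdots R(\rho_d),
\]
which is the expected number of points that $a$ receives from $d$ voters drawn with replacement.

A \textit{scoring rule of degree $d$} chooses the alternatives with the highest score.
As in \citet{young1975}, we also allow composite rules, which break ties with finitely many further scores of degree $d$.
In that case $S_a(R)$ denotes the vector of component scores, and vectors are compared lexicographically.
In either case, all chosen alternatives have the same $S_a(R)$.
A scoring rule of degree $d$ is \textit{tally-based} if each component is a polynomial of degree at most $d$ in the numbers $t_b$ and $\pi_{bc}$.

The \textit{$p$-Pluri-Borda rule} is the tally-based rule of degree two with score
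\begin{equation}\label{eq:pb}
\beta_a(R)=p\,t_a+\sum_{b\ne a}t_b\,\pi_{ab}
=p+\sum_{b\ne a}t_b\,(\pi_{ab}-p).
\end{equation}

\section{Results}

Our first theorem identifies the $p$-Pluri-Borda rule.

\begin{theorem}\label{thm:pb}
Let $p\in\mQ\cap[1/2,1)$.
A tally-based scoring rule of degree two satisfies \textit{Faithfulness} and \textit{$p$-CR} if and only if it is the $p$-Pluri-Borda rule.
\end{theorem}

This rule resists only one value in $(0,1)$.
The next theorem shows that no faithful rule of degree two does better, tally-based or not, and gives the answer in every degree.

\begin{theorem}\label{thm:degree}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item If a scoring rule $F$ of degree $d$ satisfies \textit{Faithfulness}, then $|\cP(F)\cap(0,1)|\le d-1$.
\item Let $P\subseteq\mQ\cap[0,1]$. There is a scoring rule $F$ of degree $d$ that satisfies \textit{Faithfulness} and \textit{Binary Majority} and has $\cP(F)=P$ if and only if
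\[
P\subseteq[1/2,1]\qquad\text{and}\qquad|P\setminus\{1\}|\le d-1.
\]
\item No scoring rule of degree $d$ satisfies \textit{Faithfulness} and \textit{Independence of Clones}.
\end{enumerate}
\end{theorem}

The proofs of (i) and (iii) use $2^{d+2}+1$ alternatives.
We do not claim that this number is minimal, and for $d=1$ in (i) Goto needs only four.

The difficulty is that \textit{$p$-CR} speaks about choices, while we need identities between scores.
We obtain them from profiles in which alternatives tie in pairs.
A \textit{pairing} of $A$ is a permutation $\sigma$ with $\sigma^2=\mathrm{id}$ and no fixed point.
Note that $S_a(R^{x,q})$ is a polynomial of degree at most $d$ in $R$, and also of degree at most $d$ in $q$.
Exchanging the names of $x$ and $x'$ turns $R^{x,q}$ into $R^{x,1-q}$, so \eqref{eq:neutral} gives
\begin{equation}\label{eq:swap}
S_{x'}(R^{x,q})=S_x(R^{x,1-q}),\qquad
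S_a(R^{x,q})=S_a(R^{x,1-q})\quad\text{for }a\in A\setminus\{x\}.
\end{equation}

\begin{lemma}\label{lem:twins}
Let $F$ be a scoring rule of degree $d$, let $\sigma$ be a pairing of $A$, let $R$ be a profile with $\sigma R=R$, and let $x\in A$.
\begin{enumerate}[(a)]
\item If $F$ satisfies \textit{$p$-CR}, then $S_x(R^{z,p})=S_{\sigma x}(R^{z,p})$ for every $z\in A$.
\item Suppose that $|\cP(F)\cap(0,1)|\ge d$. Suppose also that some $z\notin\{x,\sigma x\}$ is immediately below $x$ on every ballot of $R$, or immediately above $x$ on every ballot of $R$. Then
\begin{equation}\label{eq:blind}
S_x(R^{x,q})=S_{x'}(R^{x,q})\qquad\text{for every }q.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $\sigma$-invariant profiles are the rational points of a simplex $\Sigma$, and they are dense in it.
For $a\in A$, define the polynomial
\[
E_a(R)=\sum_{z\in A}\bigl\|S_a(R^{z,p})-S_{\sigma a}(R^{z,p})\bigr\|^2.
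\]
Take any $\sigma$-invariant profile $R$ and any $a\in F(R)$.
Then $\sigma a\in F(R)$ by \eqref{eq:neutral}.
By \textit{$p$-CR}, both are chosen in every $R^{z,p}$, so $E_a(R)=0$.
Hence $\prod_{a\in A}E_a$ vanishes on a dense subset of $\Sigma$, and therefore on its affine hull.
A product of nonzero polynomials on an affine space is nonzero, so some $E_a$ vanishes on all of $\Sigma$.
The permutations $\tau$ that commute with $\sigma$ preserve $\Sigma$, act transitively on $A$, and satisfy $E_{\tau a}(\tau R)=E_a(R)$.
Thus every $E_a$ vanishes on $\Sigma$, whether or not $a$ is chosen.

(b) Let $p_1,\ldots,p_d$ be distinct elements of $\cP(F)\cap(0,1)$, and put $Q(q)=\prod_j(q-p_j)$ and $y=\sigma x$.
Fix one component of the score and define
\[
f(q)=S_x(R^{x,q})-S_y(R^{x,q}),\qquad
g(q)=S_x(R^{z,q})-S_y(R^{z,q}).
\]
Both polynomials have degree at most $d$ and vanish at every $p_j$ by (a).
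Each is therefore a constant multiple of $Q$.

If $z$ is immediately below $x$, every ballot of $R^{x,1}$ contains the block $x,x',z$ where the corresponding ballot of $R^{z,1}$ contains $x,z,z'$.
The two profiles differ by a relabelling that fixes $x$ and $y$, so $f(1)=g(1)$.
If $z$ is immediately above $x$, the blocks $z,x',x$ in $R^{x,0}$ and $z',z,x$ in $R^{z,0}$ give $f(0)=g(0)$ in the same way.
Since $Q(0)\ne0$ and $Q(1)\ne0$, we have $f=g$ in both cases.
By \eqref{eq:swap}, $g(q)=g(1-q)$, and so
\[
S_x(R^{x,q})-S_{x'}(R^{x,q})=f(q)-f(1-q)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(i) Suppose that $|\cP(F)\cap(0,1)|\ge d$.
We extend \eqref{eq:blind} from symmetric profiles to a profile with a single ballot.
Let $\Gamma=\mathbb F_2^{\,d+1}$ and $A=\Gamma\times\{1,2\}$.
For $\gamma\in\Gamma$, let $\sigma_\gamma(h,i)=(h+\gamma,i)$, which is a pairing when $\gamma\ne0$.
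Fix a ranking $\rho$ in which $(h,1)$ is immediately above $(h,2)$ for every $h$.
Every ranking $\sigma_\gamma\rho$ has the same property.
For a rational probability vector $w$ on $\Gamma$, let $R_w$ give weight $w_h$ to $\sigma_h\rho$.
Fix $x\in A$ and one component of the score, and set
\[
G(w)=S_x(R_w^{x,1})-S_{x'}(R_w^{x,1}).
\]
Call $w$ \textit{periodic} if there is $\gamma\ne0$ with $w_{h+\gamma}=w_h$ for all $h$.
In that case $\sigma_\gamma R_w=R_w$.
Lemma~\ref{lem:twins}(b) applies, with $z$ the other alternative that has the same first coordinate as $x$.
Hence $G(w)=0$ for every periodic $w$.

The Fourier coefficients $(\xi_\chi)_{\chi\in\Gamma\setminus\{0\}}$ defined by
\[
w_h=\frac1{|\Gamma|}\Bigl(1+\sum_{\chi\ne0}(-1)^{\chi\cdot h}\,\xi_\chi\Bigr)
\]
are affine coordinates on the hyperplane $\sum_hw_h=1$.
In these coordinates $G$ is a polynomial of degree at most $d$.
Consider any monomial of degree at most $d$, and let $X$ be the set of those $\chi$ whose variable occurs in it.
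Since $|X|\le d<\dim\Gamma$, some $\gamma\ne0$ satisfies $\chi\cdot\gamma=0$ for all $\chi\in X$.
Set $\xi_\chi=0$ for $\chi\notin X$.
For all sufficiently small rational values of the remaining variables, $w$ is a periodic probability vector.
The restriction of $G$ to these variables is thus the zero polynomial, and the monomial has coefficient zero in $G$.
It follows that $G$ vanishes identically.

Now let $w$ put all its weight on $0$, so that $R_w$ consists of the ballot $\rho$.
If $x$ has rank $j$ in $\rho$, then $R_w^{x,1}$ is a single ballot on $|A|+1$ alternatives, with $x$ and $x'$ at ranks $j$ and $j+1$.
By \eqref{eq:neutral}, scores on a single ballot of this length depend only on rank.
We have shown that ranks $j$ and $j+1$ receive the same score in every component, for $j=1,\ldots,|A|$.
All alternatives are therefore chosen, contrary to \textit{Faithfulness}.

(ii) If $p<1/2$, cloning the only alternative of a one-alternative profile makes the clone the unique winner under \textit{Binary Majority}.
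Thus $\cP(F)\subseteq[1/2,1]$, and necessity follows from (i).

For sufficiency, let $\lambda=0$ if $1\in P$ and $\lambda=1/2$ otherwise.
With an empty product equal to one, define
\begin{equation}\label{eq:construction}
\psi(u)=-\prod_{p\in P\setminus\{1\}}(p-u),\qquad
S_a(R)=\sum_{b\ne a}(t_b+\lambda\ell_b)\,\psi(\pi_{ab}).
\end{equation}
This is a score of degree $d$.
Let $F_P$ be the rule that maximizes it.

In $R^{x,q}$, the first-place shares of $x$ and $x'$ are $qt_x$ and $(1-q)t_x$, and their last-place shares are $(1-q)\ell_x$ and $q\ell_x$.
The clone inherits all comparisons of $x$ with other alternatives, and $\pi_{xx'}=q$.
Therefore
\begin{equation}\label{eq:change}
\begin{aligned}
S_a(R^{x,q})&=S_a(R)\qquad\text{for }a\in A\setminus\{x\},\\
S_x(R^{x,q})&=S_x(R)+\bigl((1-q)t_x+\lambda q\ell_x\bigr)\psi(q),\\
S_{x'}(R^{x,q})&=S_x(R)+\bigl(qt_x+\lambda(1-q)\ell_x\bigr)\psi(1-q).
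\end{aligned}
\end{equation}
Let $q\in P$.
Either $\psi(q)=0$, or $q=1$ and $\lambda=0$, so every original alternative keeps its score.
Since $\psi\le0$ on $[0,1/2]$, the clone scores no more than $x$.
Hence $F_P$ satisfies \textit{$q$-CR}.
Next let $q\notin P$, and take two alternatives $x$ and $y$ with $\pi_{xy}=1/2$.
Both are chosen.
Cloning $x$ leaves the score of $y$ fixed and changes that of $x$ by $(1-q+\lambda q)\psi(q)/2\ne0$, so they are no longer both chosen.
Thus $\cP(F_P)=P$.

For $u>1/2$ and $p\ge1/2$, we have $|p-u|\le p-(1-u)$ and $p-(1-u)>0$.
Consequently,
\begin{equation}\label{eq:psi}
\psi(1-u)<0\quad\text{and}\quad|\psi(u)|\le|\psi(1-u)|\qquad\text{for }1/2<u\le1.
\end{equation}
With two alternatives and $\pi_{ab}=u>1/2$, this gives
\[
S_a-S_b=(1-u+\lambda u)\psi(u)-\bigl(u+\lambda(1-u)\bigr)\psi(1-u)
\ge(1-\lambda)(2u-1)\,|\psi(1-u)|>0,
\]
which is \textit{Binary Majority}.
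On a single ballot with at least two alternatives, the top one scores $\lambda\psi(1)$, the bottom one scores $\psi(0)$, and any other scores $\psi(0)+\lambda\psi(1)$.
By \eqref{eq:psi} at $u=1$, the first of these numbers is strictly the largest.
This is \textit{Faithfulness}.

(iii) Suppose that $F$ satisfies \textit{Independence of Clones}.
For a pairing $\sigma$, define
\[
D_x(R,q)=\bigl\|S_x(R^{x,q})-S_{\sigma x}(R^{x,q})\bigr\|^2.
\]
If $\sigma R=R$ and $x\in F(R)$, then $\sigma x\in F(R)$.
Hence $\sigma x$ and at least one of $x,x'$ are chosen in $R^{x,q}$.
By \eqref{eq:swap}, $D_x(R,q)\,D_x(R,1-q)=0$.
The product of these expressions over all $x\in A$ thus vanishes at every rational point of $\Sigma\times[0,1]$.
As in Lemma~\ref{lem:twins}(a), one factor vanishes identically, and then every $D_x$ does by symmetry.
Together with \eqref{eq:swap}, this yields \eqref{eq:blind} for every $x$ and every profile invariant under a pairing.
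The proof of (i) used its hypothesis only through \eqref{eq:blind}, so \textit{Faithfulness} again fails.
\end{proof}

Table~\ref{tab:example} applies the $p$-Pluri-Borda rule to the profile with which Goto excludes positional rules on four alternatives.
The first-place votes that $x$ loses to its clone are returned to it exactly by its contest with the clone.

\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\beta_x$ & $\beta_{x'}$ & $\beta_z$ & $\beta_y$\\
\midrule
$R$ & $\frac14+\frac p2$ & & $\frac14+\frac p2$ & $0$\\[4pt]
$R^{x,p}$ & $\frac14+\frac{p^2}2+\frac{p(1-p)}2$ & $\frac14+p(1-p)$ & $\frac14+\frac p2$ & $0$\\
\bottomrule
\end{tabular}
\caption{Scores when half of the voters rank $x,z,y$ and half rank $z,x,y$.}
\label{tab:example}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
By \eqref{eq:pb}, the $p$-Pluri-Borda rule is the rule $F_{\{p,1\}}$ of \eqref{eq:construction}, so it satisfies both axioms.
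Conversely, let $F$ be a tally-based rule of degree two that satisfies them.
Fix an odd number $m\ge7$ and one component of the score on $m$ alternatives.

Write $S_a$ as a polynomial of degree at most two in the numbers $t_b$ and $M_{bc}$, and average it over the permutations that fix $a$.
It becomes a linear combination of monomials in which the indices other than $a$ are summed over distinct alternatives different from $a$.
By inclusion and exclusion, we may instead let each summed index range freely over all alternatives.
By \eqref{eq:neutral}, the same coefficients serve for every $a$.
Sums in which the index $a$ does not occur are common to all alternatives and can be dropped.
Since $\sum_bt_b=1$ and $M$ is antisymmetric, what remains is
\begin{equation}\label{eq:eight}
S_a=c_1t_a+c_2t_a^2+c_3U_a+c_4B_a+c_5t_aB_a+c_6B_a^2+c_7V_a+c_8W_a,
\end{equation}
where
\[
U_a=\sum_bt_bM_{ab},\qquad B_a=\sum_bM_{ab},\qquad
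V_a=\sum_bM_{ab}^2,\qquad W_a=\sum_bM_{ab}B_b.
\]

Let $|A|=m-1$, let $\sigma$ be a pairing of $A$, and let $y=\sigma x$.
Lemma~\ref{lem:twins}(a) gives polynomial identities in the tallies $(t,M)$ of a $\sigma$-invariant profile on $A$.
They extend to the affine hull of $\Sigma$, where rankings may carry negative weights.
They therefore hold for all real $t$ and antisymmetric $M$ with
\[
\sum_at_a=1,\qquad t_{\sigma a}=t_a,\qquad M_{\sigma a,\sigma b}=M_{ab}.
\]
Indeed, to realize such an array, first give weight $t_a$ to some ranking with top $a$.
Moving weight between two rankings that differ by a swap of adjacent $a$ and $b$, neither of them first, changes only the margin between $a$ and $b$.
We can thus adjust each margin separately, and finally average the weights with their image under $\sigma$.

Before cloning, each of the eight quantities in \eqref{eq:eight}, computed on $A$, takes the same value at $x$ and at $y$.
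Cloning $z\notin\{x,y\}$ leaves $t_a$ and $U_a$ unchanged for $a\in\{x,y\}$, and increases $B_a$, $V_a$, and $W_a$ by
\[
M_{az},\qquad M_{az}^2,\qquad\text{and}\qquad\sum_{b\in A}M_{ab}M_{bz}+M_{az}B_z,
\]
respectively.
As $|A|\ge6$, we can pick $e\notin\{x,y,z,\sigma z\}$.
Set $M_{xz}=r$, $M_{xe}=s$, and $M_{ez}=v$, extend these values by antisymmetry and $\sigma$-invariance, and set all other margins to zero.
Then $B_x=r+s$ and $B_z=-r-v$, and all three increments vanish for $y$.
Lemma~\ref{lem:twins}(a) becomes
\[
c_4r+c_5t_xr+c_6(3r^2+2rs)+c_7r^2+c_8(sv-r^2-rv)=0
\]
for all $r,s,v,t_x$.
Hence $c_4=c_5=c_6=c_7=c_8=0$.

Now clone $x$ itself.
This multiplies $t_x$ by $p$, increases $U_x$ by $(1-p)(2p-1)t_x$, and leaves $t_y$ and $U_y$ unchanged.
Lemma~\ref{lem:twins}(a) gives
\[
(1-p)\bigl((2p-1)c_3-c_1\bigr)t_x-(1-p^2)c_2t_x^2=0
\]
for all $t_x$.
Since $p<1$, we obtain $c_2=0$ and $c_1=(2p-1)c_3$, so that
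\[
S_a=c_3\bigl(U_a+(2p-1)t_a\bigr)=c_3(2\beta_a-1).
\]
Every component has this form.
On $m$ alternatives, $F$ therefore maximizes $\beta$, minimizes $\beta$, or chooses everything.
On a single ballot, $\beta$ equals $p$ at the top alternative and $0$ elsewhere, so \textit{Faithfulness} leaves only the first case.

Finally, let $R$ be a profile on any set $A$.
Repeated $p$-clone extensions lead to a profile $\widetilde R$ on an odd number $m\ge7$ of alternatives.
Both $F$ and $F_{\{p,1\}}$ satisfy \textit{$p$-CR}, so
\[
F(R)=F(\widetilde R)\cap A=F_{\{p,1\}}(\widetilde R)\cap A=F_{\{p,1\}}(R).\qedhere
\]
\end{proof}

Equation~\eqref{eq:change} also shows two limitations of the $p$-Pluri-Borda rule for $p\in[1/2,1)$.
First, it is not monotonic.
Fix $q\in(p,1)$ and let $x$ trail $y$ by a sufficiently small margin in a two-alternative profile $R$.
Then $x$ wins in $R^{x,q}$ and loses in $R^{x,1}$.
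Second, an alternative that nobody ranks first ties with its clone, which stands in the way of \textit{$p$-CI}.
The second limitation is easy to remove.
A \textit{screened} scoring rule chooses the highest-scoring alternatives among those with $t_a>0$.

\begin{corollary}\label{cor:ci}
Let $P\subseteq\mQ\cap(1/2,1)$ be finite and nonempty.
The least degree of a screened scoring rule that satisfies \textit{$p$-CI} for every $p\in P$ is $|P|+1$.
\end{corollary}

\begin{proof}
Screen the rule $F_{P\cup\{1\}}$, and let $p\in P$.
Passing from $R$ to $R^{x,p}$ changes neither the scores nor the eligibility of the original alternatives.
The clone is eligible only if $t_x>0$, and then \eqref{eq:change} gives $S_{x'}-S_x=p\,t_x\psi(1-p)<0$.
Hence \textit{$p$-CI} holds.

Suppose that a screened rule of degree $|P|$ satisfies \textit{$p$-CI}, and thus \textit{$p$-CR}, for every $p\in P$.
Lemma~\ref{lem:twins} still applies, since its proof needs only that choice sets are nonempty, respect relabelling, and consist of alternatives with equal scores.
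Let half of the voters rank $a,b,c,e$ and half rank $c,e,a,b$, and let $\sigma$ pair $a$ with $c$ and $b$ with $e$.
The choice set is $\{a,c\}$.
For $p\in P$, the alternative $a$ is still chosen in $R^{a,p}$.
Its clone is eligible and has the same score by Lemma~\ref{lem:twins}(b) with $z=b$.
So the clone is chosen too, contrary to \textit{$p$-CI}.
\end{proof}

We leave open whether degree $|P|+1$ always suffices for \textit{$p$-CI} without screening.

\appendix
\section{Independence of the Axioms}

Fix $p\in\mQ\cap[1/2,1)$.
Each rule below differs from the $p$-Pluri-Borda rule $F_{\{p,1\}}$ and meets all but one of the hypotheses of Theorem~\ref{thm:pb}.

\begin{itemize}
\item[] \textbf{Without \textit{Faithfulness}.}
The rule with constant scores is tally-based and satisfies \textit{$p$-CR}.
It chooses every alternative even when there is a single ballot.

\item[] \textbf{Without \textit{$p$-Clone Resistance}.}
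The Plurality rule is tally-based and faithful.
It is the rule $F_{\{1\}}$, so it violates \textit{$p$-CR}.

\item[] \textbf{Without tally-based scores.}
The rule $F_{\{p\}}$ also uses last-place shares.
It has degree two and satisfies \textit{Faithfulness} and \textit{$p$-CR}.
Unlike the $p$-Pluri-Borda rule, it violates \textit{$1$-CR}.

\item[] \textbf{Without degree two.}
Take a rational $p'\in[1/2,1)$ different from $p$.
The rule $F_{\{p,p',1\}}$ is tally-based of degree three and satisfies \textit{Faithfulness} and \textit{$p$-CR}.
Unlike the $p$-Pluri-Borda rule, it also satisfies \textit{$p'$-CR}.
\end{itemize}

\end{document}
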